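# Variational Analysis of the Maximum of a Smooth Function: A Formula for the Second Order Epi-derivative

Claude

*Autonomous unpublished manuscript*

We study the functional $f(x)=\max_q x(q)$ on $C^k(Q)$, where $Q$ is the $n$-dimensional torus, at points of class $C^{2k}$ and along critical directions for which Kawasaki's envelope term is finite. For $k=1,2,3$ the second order epi-derivative is shown to exist for every subgradient, whatever the set of maximizers. It is the integral of an explicit function, which for $k=2,3$ contains fourth derivatives. For $k\ge4$ and $n\ge2$ it may fail to exist, and we give sharp bounds. In $W^{k+1,p}(Q)$, $k\ge1$, $n<p<\infty$, we characterize the supports of subgradients that guarantee existence in all directions. An example shows that a formula of Ioffe for the max-function needs correction.

## 1. INTRODUCTION

Let $X$ be a Banach space of continuous functions on a compact space $Q$, and let
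$$f(x)=\max_{q\in Q}x(q).$$
This is the outer function in semi-infinite programming and in problems with pointwise state constraints. Its subgradients at $\bar x$ are given by probability measures $\mu$ on the set of maximizers of $\bar x$. Set
$$\Delta_t(h)=t^{-2}\Big[f(\bar x+th)-f(\bar x)-t\int h\,d\mu\Big],\qquad D_{t,\delta}(h)=\inf_{\|h'-h\|\le\delta}\Delta_t(h').$$
The lower and upper second order epi-derivatives are
$$f''_-(\bar x,\mu;h)=\sup_{\delta>0}\liminf_{t\to+0}D_{t,\delta}(h),\qquad f''_+(\bar x,\mu;h)=\sup_{\delta>0}\limsup_{t\to+0}D_{t,\delta}(h).$$
Both are lower semicontinuous in $h$. When they coincide we write $f''$, and if this happens for all $h$, then $f$ is twice epi-differentiable at $\bar x$ with respect to $\mu$ [12]. These derivatives govern second order optimality conditions and the differentiability of solutions [3, 5].

Ioffe [6] analyzed max-functions by means of the envelope term $e$ which Kawasaki [7] had found for parabolic derivatives (see also [4]). For our $f$, his formula reads $f''=\int e\,d\mu$. The right side does not depend on the norm of $X$, although the definition of the left side does. So it is natural to ask: *how much of the envelope term survives in the epi-derivative when $X=C^k(Q)$?*

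The published answers known to us concern nondegenerate maxima. Shapiro [14] and Bonnans and Shapiro [2] treat smooth sets of maximizers with quadratic growth. Wachsmuth and Walter [15] compute the second epi-derivative of the corresponding constraint in $C^1$, at a function with finitely many nondegenerate extrema. In one variable, Bonnans and Hermant [1] show under structural assumptions that only isolated touch points produce curvature. The general calculus of [2, 9] rests on second order or parabolic regularity, under which the epi-derivative can be computed from parabolic derivatives. This is the property that can fail at a degenerate maximum.

Our main theorem imposes no condition on the dimension, the set of maximizers, the degeneracy or the measure. It assumes that $\bar x\in C^{2k}$ and that $e$ is finite. We attach to $C^k$ a term $\sigma_k$, with
$$\sigma_1\le\sigma_2=\sigma_3\le\sigma_4\le\dots\le e,$$
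and prove that $f''=\int\sigma_k\,d\mu$ for $k\le3$. For $k\ge4$ both epi-derivatives lie between $\int\sigma_2\,d\mu$ and $\int\sigma_k\,d\mu$.

The difficult case is $k\ge3$. There we show that the difference quotients have a unique blow-up at each point of the support of $\mu$. Outside a set of small measure, this blow-up is invariant under tangential translations. The passage from uniqueness to invariance is an idea from the theory of tangent measures [8, 11].

Section 2 contains the statement, its corollaries, and an example showing that the formula of [6, Theorem 3] does not hold as stated. The proof occupies Section 3. Section 4 shows that the threshold $k=3$ is exact when $n\ge2$. Section 5 deals with arbitrary directions, and Section 6 with general max-functions having finitely many, possibly degenerate, maximizers.

## 2. THE MAIN THEOREM AND ITS COROLLARIES

From now on $Q=\mathbb R^n/\mathbb Z^n$, so that there is no boundary. Small balls in $Q$ are identified with Euclidean balls. We fix $\bar x$ and a subgradient $\mu$, and set
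$$u=f(\bar x)-\bar x\ge0,\qquad Q_0=\{u=0\},\qquad S=\operatorname{supp}\mu\subset Q_0.$$
Adding a constant to $h$ does not change $\Delta_t(h)$, and $f''_\pm=\infty$ unless $\max_{Q_0}h=\int h\,d\mu$. It is therefore enough to consider the critical cone
$$K=\{h\in X:\ h\le0\text{ on }Q_0,\ h=0\text{ on }S\}.$$
Put
$$c_t(q)=t^{-2}[th(q)-u(q)],\qquad l(q)=\frac{(h(q)^+)^2}{4u(q)}\quad(q\notin Q_0).$$
Kawasaki's term at $a\in Q_0$ is $e(a,h)=\limsup_{q\to a}l(q)$, taken to be zero in the interior of $Q_0$. Our hypothesis is

(H) $\ h\in K$ and $e(a,h)<\infty$ for every $a\in Q_0$.

These are the directions in $K$ for which the formula of [6] is finite. By compactness, (H) implies that $l$ is bounded by some $M\ge0$. Then $c_t\le M$ on $Q$ for all $t>0$.

Let $h\in K$ and $a\in S$. All derivatives below are taken at $a$. For $u\in C^2$ and $h\in C^1$, define
$$\sigma_1(a,h)=\sup_{\eta\in\mathbb R^n}\{Dh(\eta)-\tfrac12D^2u(\eta,\eta)\}.$$
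For $u\in C^4$ and $h\in C^2$, let $N_a=\ker D^2u$ and
$$L(\xi,\eta)=Dh(\eta)+\tfrac12D^2h(\xi,\xi),$$
$$P(\xi,\eta)=\tfrac12D^2u(\eta,\eta)+\tfrac12D^3u(\xi,\xi,\eta)+\tfrac1{24}D^4u(\xi,\xi,\xi,\xi),$$
$$\sigma_2(a,h)=\sup\{L(\xi,\eta)-P(\xi,\eta):\ \xi\in N_a,\ \eta\in\mathbb R^n\}.\tag{2.1}$$
Finally, for $k\ge3$, let
$$\sigma_k(a,h)=\inf_{\delta>0}\,\sup\{c_t(q):\ 0<t<\delta,\ |q-a|^k<\delta t\}.\tag{2.2}$$
These are Borel functions of $a$. Indeed, the supremum in (2.1) restricted to $|\xi|,|\eta|\le j$ is upper semicontinuous, while $\sigma_1$ and the supremum in (2.2) are lower semicontinuous.

Since $u\ge0$, we have $D^3u(\xi,\xi,\xi)=0$ for $\xi\in N_a$. Hence, for such $\xi$ and $q_\pm=a\pm r\xi+r^2\eta$,
$$u(q_\pm)=r^4P(\xi,\eta)+o(r^4),\qquad \tfrac12[h(q_+)+h(q_-)]=r^2L(\xi,\eta)+o(r^2).\tag{2.3}$$
It follows that $P\ge0$ and, on taking $t=r^2$, that $\sigma_2\le\sigma_3$. Thus $0\le\sigma_1\le\sigma_2\le\sigma_3\le\dots\le e$ whenever the terms are defined.

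**THEOREM 1.** *Let $X=C^k(Q)$, $k\ge1$, let $\bar x\in C^{2k}(Q)$, and let $\mu$ be any subgradient of $f$ at $\bar x$. Assume* (H).

(a) *If $k\le3$, then the second order epi-derivative along $h$ exists and*
$$f''(\bar x,\mu;h)=\begin{cases}\int\sigma_1(a,h)\,d\mu(a),&k=1,\\[2pt] \int\sigma_2(a,h)\,d\mu(a),&k=2,3.\end{cases}$$

(b) *If $k\ge4$, then*
$$\int\sigma_2(a,h)\,d\mu\le f''_-(\bar x,\mu;h)\le f''_+(\bar x,\mu;h)\le\int\sigma_k(a,h)\,d\mu .$$

At a nondegenerate maximum, $\sigma_2$ is the classical quantity $\frac12\langle(D^2u)^{-1}Dh,Dh\rangle$. If $n=1$ and $u''(a)=h'(a)=0$, then
$$\sigma_2(a,h)=\frac{3\,(h''(a)^+)^2}{2\,u^{(4)}(a)},$$
with $0/0=0$ and $c/0=\infty$ for $c>0$. So in the situation of part (a), derivatives of $\bar x$ of order above four play no role, although $e$ may depend on all of them.

**Corollary 1.** *Suppose that $C^3(Q)\subset X\subset C^2(Q)$ with continuous inclusions, $\bar x\in C^6$, $h\in C^3$, and* (H) *holds. Then $f''(\bar x,\mu;h)=\int\sigma_2\,d\mu$. It equals $\int e\,d\mu$ if and only if $\sigma_2=e$ $\mu$-almost everywhere.*

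*Proof.* Strengthening the norm can only increase $f''_\pm$. Apply the theorem with $k=2$ and $k=3$. ∎

Next let $Z$ be a Banach space, and let $F:Z\to X$ be of class $C^1$ and twice Fréchet differentiable at $\bar z$. Write
$$\Phi=f\circ F,\qquad \bar x=F(\bar z),\qquad A=F'(\bar z),\qquad w(v)=\tfrac12F''(\bar z)(v,v).\tag{2.4}$$

**Corollary 2.** *Let $X=C^k(Q)$, $1\le k\le3$, and $\bar x\in C^{2k}$. If $A$ is onto and $h=Av-\int Av\,d\mu$ satisfies* (H), *then*
$$\Phi''(\bar z,A^*\mu;v)=\int[\sigma_{\min(k,2)}(\cdot,h)+w(v)]\,d\mu .$$

*Proof.* Choose $y$ with $Ay=w(v)$. Since $f$ is Lipschitz, the second order quotient of $\Phi$ at $v'$ is $\Delta_t(A(v'+ty))+\int w(v)\,d\mu+o(1)$ as $t\to0$ and $v'\to v$. The open mapping theorem and Theorem 1 give the result. ∎

**Example.** Let $n=1$, $s=\sin^2\pi q$, $Z=\mathbb R^2$ and
$$\Phi(z)=\max_q(-s^4+z_1s+z_2s^2),\qquad \bar z=0,\qquad v=(0,1).$$
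Here $Q_0=\{0\}$, $w=0$ and $l\equiv1/4$. The hypothesis (H1) of [6, Theorem 3] holds, and that theorem gives $\Phi''(0,0;v)=1/4$.

However, $-s^4-t\varepsilon s+ts^2\le0$ for $0<t\le\varepsilon^2$, as one sees by separating the cases $s\le\varepsilon$ and $s\ge\varepsilon$. Hence $\Phi(t(-\varepsilon,1))=0$ for these $t$, and $\Phi''(0,0;v)=0$. This is the value of $\sigma_2$. The envelope term gives only an upper estimate, even when $Z$ is finite dimensional.

## 3. PROOF OF THE MAIN THEOREM

We first restate the problem in terms of majorants. Let $h=0$ on $S$. Directly from the definitions,
$$\zeta\in X,\quad\zeta\ge tc_t\text{ on }Q\quad\Longrightarrow\quad\Delta_t(h-\zeta)\le t^{-1}\int\zeta\,d\mu.\tag{3.1}$$
Conversely, for any $h'$ the function $\zeta=h-h'+t^{-1}[f(\bar x+th')-f(\bar x)]$ satisfies
$$\zeta\ge tc_t\text{ on }Q,\qquad\zeta\ge0\text{ on }S,\qquad\Delta_t(h')=t^{-1}\int\zeta\,d\mu.\tag{3.2}$$
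Also, by compactness, for $h\in K$ and $\varepsilon>0$,
$$tc_t\le\varepsilon\text{ on }Q\quad\text{for all small }t.\tag{3.3}$$
In $C(Q)$ we could take $\zeta=(tc_t)^+$ and conclude that $f''=0$ on $K$. In $C^k(Q)$ we need majorants with small derivatives.

**Basic Lemma.** *Let $u\in C^4$, $h\in K\cap C^2$, $a\in S$ and $\sigma=\sigma_2(a,h)<\infty$.*

(a) *For every $\varepsilon>0$ and all sufficiently small $t$,*
$$c_t(q)\le\sigma+\varepsilon+\varepsilon|q-a|^2/t\qquad\text{for all }q\in Q.$$

(b) *If $u\in C^6$ and $h\in C^3$, then $\sigma_3(a,h)=\sigma$.*

*Proof.* Let $a=0$. Replacing $(\xi,\eta)$ by $(\sqrt\lambda\,\xi,\lambda\eta)$ in (2.1) gives
$$\lambda L-\lambda^2P\le\sigma\qquad(\lambda>0).\tag{3.4}$$
Taking $\xi=0$ and $\eta\in N_a$ shows that $Dh$ vanishes on $N_a$. For small $q$, write $q=\xi+\eta$ with $\xi\in N_a$ and $\eta\perp N_a$, and put $\rho=|\xi|^2+|\eta|$. We group the terms of Taylor's formula by giving $\xi$ weight one and $\eta$ weight two. This yields
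$$h(q)=L(\xi,\eta)+o(\rho),\qquad u(q)=P(\xi,\eta)+o(\rho^2).\tag{3.5}$$

(a) Suppose the inequality fails at $(t_m,q_m)$, where $t_m\to0$. Then
$$0\le u(q_m)<t_m\big(h(q_m)-\varepsilon|q_m|^2\big).$$
Any cluster point $q$ belongs to $Q_0$ and satisfies $h(q)\ge\varepsilon|q|^2$. Therefore $q_m\to0$, and $q_m\ne0$. We may assume that $(\xi_m/\sqrt{\rho_m},\eta_m/\rho_m)\to(\xi,\eta)\ne0$. By (3.5),
$$\alpha_m=\frac{h(q_m)-\varepsilon|q_m|^2}{\rho_m}\to L(\xi,\eta)-\varepsilon|\xi|^2,\qquad 0\le\beta_m=\frac{u(q_m)}{\rho_m^2}\to P(\xi,\eta).$$
Our assumption says that $\lambda_m\alpha_m-\lambda_m^2\beta_m>\sigma+\varepsilon$ for $\lambda_m=\rho_m/t_m$.

If $P(\xi,\eta)=0$, then $\xi\ne0$, because $D^2u$ is positive definite on $N_a^\perp$. Moreover $L(\xi,\eta)\le0$ by (3.4). So $\alpha_m<0$ eventually, a contradiction. If $P(\xi,\eta)>0$, then
$$\sigma+\varepsilon\le\lim\frac{(\alpha_m^+)^2}{4\beta_m}\le\frac{(L^+)^2}{4P}\le\sigma,$$
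again a contradiction.

(b) Consider a sequence of pairs $(t,q)$ with $t\to0$, $|q|^3=o(t)$ and $c_t(q)\ge0$. We have to show that $\limsup c_t(q)\le\sigma$. By (3.5), there are positive constants such that
$$c|\eta|^2-C|\xi|^4\le u(q)\le th(q)\le Ct\rho .$$
Hence $|\eta|=O(|\xi|^2+t)$. Consequently $\rho^3=o(t^2)$ and
$$h(q)=L(\xi,\eta)+O(|q||\eta|+|q|^3)=L(\xi,\eta)+o(t).$$
Let $P_5$ be the part of weight five in the Taylor expansion of $u$. For each fixed $s\ge1$,
$$0\le u(s\xi+s^2\eta)=s^4P(\xi,\eta)+s^5P_5(\xi,\eta)+O(\rho^3).$$
For $s>1$ this gives $P_5\ge-P/s-o(t^2)$. The same expansion at $s=1$ then gives $u(q)\ge\theta P-o(t^2)$, where $\theta=1-1/s$. By (3.4) with $\lambda=\theta/t$,
$$c_t(q)\le L/t-\theta P/t^2+o(1)\le\sigma/\theta+o(1).$$
It remains to let $s\to\infty$. ∎

The next lemma supplies local majorants at the scale $r=t^{1/k}$. For a closed set $E$ and $a\in E$, let $T_a$ be the linear span of the contingent cone to $E$ at $a$. This cone consists of the limits of sequences $\tau_m$ such that $a+r_m\tau_m\in E$ for some $r_m\to+0$.

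**Lemma 2.** *Under the assumptions of Theorem 1, let $\varepsilon>0$. There is a compact $E\subset S$ with $\mu(E)>1-\varepsilon$, on which $\sigma_k(\cdot,h)$ is continuous, with the following property. For every $a\in E$ there is $\Lambda_a\ge0$ such that, for every $R>0$ and all sufficiently small $r$,*
$$c_{r^k}(a+r\xi)\le\sigma_k(a,h)+\varepsilon+\Lambda_a\operatorname{dist}(\xi,T_a)^2\qquad(|\xi|\le R).\tag{3.6}$$
*For $k\le2$ one can take $\Lambda_a=0$.*

*Proof.* Continuity is provided by Lusin's theorem. For $k=1$, the left side of (3.6) converges locally uniformly to $Dh(\xi)-\frac12D^2u(\xi,\xi)\le\sigma_1$. For $k=2$, apply part (a) of the Basic Lemma with $\varepsilon/(1+R^2)$ in place of $\varepsilon$. So let $k\ge3$.

1. *The blow-up is unique.* For $a\in S$ set
$$g_{a,r}(\xi)=c_{r^k}(a+r\xi)^+=\big[r^{-k}h(a+r\xi)-r^{-2k}u(a+r\xi)\big]^+\in[0,M],$$
and let $H_{a,r}\subset\mathbb R^{n+1}$ be its hypograph. Replace $h$ and $u$ by their Taylor polynomials at $a$ of degrees $k$ and $2k$. This changes $g_{a,r}$ by a quantity that tends to zero locally uniformly, so it does not affect Kuratowski limits of the hypographs.

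The new hypographs form a semialgebraic family in $r$, and each contains the lower half-space. The distance from any fixed point to them is thus a bounded semialgebraic function of $r$. By the monotonicity theorem [10], it has a limit as $r\to0$. Pointwise convergence of distance functions implies Kuratowski convergence [13, Chapter 4]. Hence $H_{a,r}$ converges to a set $H_a$, which is the hypograph of the upper semicontinuous function
$$g_a(\xi)=\limsup_{r\to0,\ \xi'\to\xi}g_{a,r}(\xi').\tag{3.7}$$
By (2.2), $g_a(0)=\sigma_k(a,h)$.

2. *The blow-up is invariant.* Kuratowski convergence of closed subsets of $\mathbb R^{n+1}$ is given by a metric $d$, and $a\mapsto H_{a,r}$ is continuous for each $r$. Apply Egorov's theorem to the lower semicontinuous functions $\sup_{r,r'\le1/j}d(H_{a,r},H_{a,r'})$. Together with Lusin's theorem, it gives a compact $E$ with $\mu(E)>1-\varepsilon$ on which $\sigma_k$ is continuous and $H_{a,r}\to H_a$ uniformly. In particular, $a\mapsto H_a$ is continuous on $E$.

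Let $a\in E$ and $a_m=a+r_m\tau_m\in E$, with $r_m\to+0$ and $\tau_m\to\tau$. Then
$$H_{a_m,r_m}=H_{a,r_m}-(\tau_m,0).$$
In the limit, $H_a=H_a-(\tau,0)$. The translations preserving $g_a$ form a group, and the group generated by a cone is its linear span. So $g_a$ is invariant under $T_a$.

3. Since $g_a\le M$ and $g_a$ is upper semicontinuous at zero, there is $\Lambda_a$ such that $g_a(\xi)\le g_a(0)+\varepsilon/2+\Lambda_a|\xi|^2$ for all $\xi$. By invariance, $|\xi|$ can be replaced here by $\operatorname{dist}(\xi,T_a)$. Now (3.6) follows from (3.7) and compactness of the ball $|\xi|\le R$. ∎

**Proof of Theorem 1.** In view of part (b) of the Basic Lemma, it suffices to prove that
$$\int\sigma_{\min(k,2)}\,d\mu\le f''_-\qquad\text{and}\qquad f''_+\le\int\sigma_k\,d\mu .$$

1. *The lower bound.* Let $k\ge2$. By the measurable selection theorem, choose measurable $\xi(a)\in N_a$ and $\eta(a)$ maximizing $L-P$ subject to $|\xi|,|\eta|\le j$. Let $t=r^2$ and $q_\pm=a\pm r\xi(a)+r^2\eta(a)$. A maximum is not less than an average, so
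$$\Delta_t(h')\ge\int\Big[\frac{h'(q_+)+h'(q_-)-2h'(a)}{2t}-\frac{u(q_+)+u(q_-)}{2t^2}\Big]d\mu(a).\tag{3.8}$$
As $t\to0$ and $h'\to h$ in $C^2$, Taylor's formula shows that the integrand remains bounded and tends to $L-P$, as in (2.3). Passing to the limit and then letting $j\to\infty$, we get $f''_-\ge\int\sigma_2\,d\mu$. This argument uses only $u\in C^4$ and $X\subset C^2$, and it does not need finiteness of $e$. For $k=1$, repeat it with $\xi=0$.

2. *The upper bound.* Fix $\varepsilon\in(0,1)$ and take $E$ from Lemma 2. We use the outer measure $\mu^*$, which is continuous along increasing sequences of arbitrary sets. Choose $\Lambda$ such that
$$\mu^*\{a\in E:\Lambda_a\le\Lambda\}>1-\varepsilon,$$
with $\Lambda=0$ if $k\le2$. Then choose $R$ so large that
$$(M+1+\Lambda R^2)R^{-k}\le\varepsilon.\tag{3.9}$$
For each $a\in E$ and all small $r$, the definition of $T_a$ and the continuity of $\sigma_k$ give
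$$\Lambda r^{-2}\operatorname{dist}(b-a,T_a)^2\le\varepsilon,\qquad\sigma_k(a,h)\le\sigma_k(b,h)+\varepsilon\tag{3.10}$$
for all $b\in E$ with $|b-a|\le Rr$. Hence there are $r_0>0$ and $G\subset E$, with $\mu^*(G)>1-\varepsilon$, such that $\Lambda_a\le\Lambda$ and (3.6), (3.10) hold for all $a\in G$ and $r<r_0$.

For small $r$, take a smooth partition of unity $\{\psi_i\}$ associated with a cubic grid on $Q$. We require supports of diameter at most $Rr$, bounded overlap, and $|D^j\psi_i|\le C(Rr)^{-j}$ for $j\le k$. In this step $C$ depends only on $n$ and $k$.

If $\operatorname{supp}\psi_i$ meets $G$, choose $a_i$ in the intersection and set
$$p_i(q)=\sigma_k(a_i,h)+\varepsilon+\Lambda r^{-2}\operatorname{dist}(q-a_i,T_{a_i})^2.$$
Otherwise set $p_i=M$. Let $t=r^k$ and $z_t=\sum\psi_ip_i$. By (3.6), $z_t\ge c_t$ on $Q$.

Each $p_i$ is a polynomial of degree at most two, and on $\operatorname{supp}\psi_i$
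$$|D^jp_i|\le C(M+1+\Lambda R^2)(Rr)^{-j}.$$
Leibniz's rule and (3.9) therefore give $\|tz_t\|_{C^k}\le C\varepsilon$.

If $b\in\operatorname{cl}G$ and $\psi_i(b)>0$, then $\operatorname{supp}\psi_i$ meets $G$. So $z_t(b)\le\sigma_k(b,h)+3\varepsilon$ by (3.10). If $b\notin\operatorname{cl}G$, then $z_t(b)=M$ for small $t$. The functions $z_t$ are bounded uniformly in $t$, so (3.1) and Fatou's lemma yield
$$\limsup_{t\to0}D_{t,C\varepsilon}(h)\le\limsup_{t\to0}\int z_t\,d\mu\le\int\sigma_k\,d\mu+(3+M)\varepsilon .$$
Letting $\varepsilon\to0$ completes the proof. ∎

## 4. SHARPNESS: THE CASE $k\ge4$

Our counterexamples rest on Baire's theorem. For fixed $h,t,\delta$, the quantity $D_{t,\delta}(h)$ is continuous in $(\bar x,\mu)$ when measures carry the total variation norm. Therefore
$$\{f''_-(\bar x,\mu;h)\le\alpha\}\quad\text{and}\quad\{\limsup_{t\to0}D_{t,\delta}(h)\ge\beta\}\quad\text{are }G_\delta\text{ sets}.\tag{4.1}$$
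Here $\alpha$ is a number, and $\beta$ is either $\infty$ or a continuous function of $(\bar x,\mu)$. For instance, the first set is the intersection over $j$ of the open sets on which $D_{t,1/j}(h)<\alpha+1/j$ for some $t<1/j$.

**THEOREM 2.** *Let $n\ge2$ and $X=C^k(Q)$, $k\ge4$. There are $\bar x,h\in C^\infty(Q)$ and a subgradient $\mu$ such that* (H) *holds and*
$$f''_-(\bar x,\mu;h)=\int\sigma_2\,d\mu=\tfrac12,\qquad f''_+(\bar x,\mu;h)=\int\sigma_k\,d\mu=1.$$

*Proof.* Let $\varphi\in C^\infty(Q)$ coincide near zero with the cubic $\varphi_0=q_1q_2(q_1-q_2)$. Put $\bar x=-\varphi^2$ and $h=2\varphi$, so that
$$c_t=1-(\varphi/t-1)^2\le1.$$
Let $Y$ be the union of three short segments, centered at zero, of the three zero lines of $\varphi_0$ in the $(q_1,q_2)$-plane. We consider $\mu=\frac12(\delta_0+\nu)$, where $\nu$ ranges over the complete metric space of probability densities in $L^1(Y)$.

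We have $\sigma_2(0,h)=0$, while $\sigma_1=1$ on $Y\setminus\{0\}$. Thus $\int\sigma_2\,d\mu=\frac12$ and $\int\sigma_k\,d\mu\le1$. By Theorem 1, it suffices to find $\nu$ for which $f''_-\le\frac12$ and $f''_+\ge1$.

1. Suppose that $\nu$ vanishes near zero. Take a smooth $\chi$ with $0\le\chi\le1$ and $\chi(0)=1$, supported in a small ball disjoint from $\operatorname{supp}\nu$. By the Basic Lemma, for small $t$,
$$\zeta=\varepsilon\chi(|q|^2+t)+t(1-\chi)\ge tc_t .$$
Using (3.1) and letting $t\to0$ and then $\varepsilon\to0$, we get $f''_-\le\frac12$. Such $\nu$ are dense.

2. Suppose that the density of $\nu$ is at least $b|q|^{-3/4}$ for some $b>0$. Such $\nu$ are also dense. We claim that, with a constant $C_0$ independent of $\nu$ and $\delta\in(0,1]$,
$$\liminf_{t\to0}D_{t,\delta}(h)\ge\beta_\delta(\nu):=\tfrac12(1-C_0\delta)+\tfrac12\int\big(1-C_0\delta/|D\varphi|\big)^+d\nu.\tag{4.2}$$
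It suffices to consider sequences $t\to0$ and $h'$ with $\|h'-h\|\le\delta$ and $\Delta_t(h')\le1$. Take $\zeta$ from (3.2). Its derivatives of orders one to four are $O(\delta)$, it is nonnegative on $Y$, and $\int\zeta\,d\nu\le2t$.

Restrict $\zeta$ to the plane. Let $T=T_0+\dots+T_3$ be its cubic Taylor polynomial at zero, split into homogeneous parts. For $|q|\le\rho=t^{1/4}$ we have $|\zeta-T|=O(t)$.

Let $\tau$ be a unit vector along one of the three lines. By the bound on the density, the mean of $\zeta(s\tau)$ over $|s|\le\rho$ is $O(t\rho^{-1/4})$. Since $\zeta\ge0$ there, the same holds for $|T(s\tau)|$. Equivalence of norms on cubic polynomials gives $\rho^j|T_j(\tau)|=O(t\rho^{-1/4})$. With $r=t^{1/3}$, it follows that
$$t^{-1}r^j|T_j(\tau)|=O(t^{j/12-1/16})\to0,\qquad j=1,2,3.$$
A binary form of degree one or two is determined by its values on three lines. A cubic form is determined by them up to a multiple of $\varphi_0$. Hence, for fixed $\xi$ in the plane,
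$$\zeta(r\xi)/t=\zeta(0)/t+\lambda_t\varphi_0(\xi)+o(1),\qquad|\lambda_t|\le C_0\delta .$$
Choose $\xi$ with $\varphi_0(\xi)=1$. Then $c_t(r\xi)=1$, so $\zeta(0)/t\ge1-C_0\delta-o(1)$.

For $a\in Y\setminus\{0\}$, there is a point at distance $t/|D\varphi(a)|+o(t)$ from $a$ at which $\varphi=t$. At that point $\zeta\ge t$, so
$$\zeta(a)/t\ge1-C_0\delta/|D\varphi(a)|-o(1).$$
Now (4.2) follows from (3.2) and Fatou's lemma.

3. By (4.1) and Baire's theorem, some $\nu$ satisfies both $f''_-\le\frac12$ and $\limsup_tD_{t,1/j}(h)\ge\beta_{1/j}(\nu)$ for every $j$. Since $\beta_{1/j}(\nu)\to1$, this $\nu$ has $f''_+\ge1$. ∎

## 5. EPI-DIFFERENTIABILITY IN ALL DIRECTIONS

We now drop (H) and the extra smoothness of $\bar x$. In this section $k\ge1$, and $X$ is either $C^k(Q)$ or $W^{k+1,p}(Q)$ with $n<p<\infty$. Both are algebras continuously embedded in $C^k(Q)$. For a nonempty closed set $S$, let $S'$ be its set of non-isolated points. Consider two conditions:

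(F) Every function in $X$ that vanishes on $S$ has all its derivatives of order at most $k$ equal to zero on $S'$.

(I) Either $k\ge4$ or $S=S'$.

**THEOREM 3.** (a) *If* (F) *and* (I) *hold, then $f$ is twice epi-differentiable at every $\bar x\in X$ with respect to every subgradient $\mu$ with support $S$, and*
$$f''(\bar x,\mu;h)=\sum_{a\in S\setminus S'}\mu(\{a\})\,\sigma_2(a,h)\qquad(h\in K).\tag{5.1}$$

(b) *For $X=W^{k+1,p}(Q)$, conditions* (F) *and* (I) *are also necessary for twice epi-differentiability at all such pairs $(\bar x,\mu)$. For $X=C^k(Q)$, condition* (I) *and the part of* (F) *concerning first derivatives are necessary.*

*Proof.* We use a classical fact, going back to Whitney for $C^k$ [16]. Suppose $h\in X$ vanishes on a closed set $E$ together with its derivatives of order at most $k$. Then
$$\chi_mh\to h\text{ in }X\quad\text{for some smooth }\chi_m:Q\to[0,1]\text{ vanishing near }E.\tag{5.2}$$
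To see this, take $\chi$ vanishing near $E$ and equal to one outside the $r$-neighborhood $E_r$, with $|D^j\chi|\le Cr^{-j}$. In $C^k$, use $|D^jh|=o(r^{k-j})$ on $E_r$. In $W^{k+1,p}$, Morrey's inequality on balls centered in $E$ gives
$$\|(1-\chi)h\|\le C\|D^{k+1}h\|_{L^p(E_{Cr})}.$$
This tends to zero, since $D^{k+1}h=0$ almost everywhere on $E$.

1. *Proof of* (a). The lower bound follows from (3.8) if $k\ge4$, and from $\Delta_t\ge0$ if $S=S'$.

For the upper bound, let the sum in (5.1) be finite. At each isolated $a$, the derivative $Dh(a)$ then vanishes on $N_a$. Hence $\sigma_2(a,\chi h)=\chi(a)^2\sigma_2(a,h)$ for smooth $\chi\ge0$. By (F), (5.2) and lower semicontinuity, we may therefore assume that $h=0$ on an open set $V\supset S'$.

The set $S\setminus V$ consists of finitely many points $a_i$. Cover $Q$ by $V$, by $Q\setminus S$, and by small balls around the $a_i$ containing no other points of $S$. Let $\psi_V,\psi,\psi_i$ be a subordinate smooth partition of unity, and set
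$$\zeta=\varepsilon\psi+\sum_i\psi_i\big[\varepsilon|q-a_i|^2+t(\sigma_2(a_i,h)+\varepsilon)\big].$$
Since $c_t\le0$ on $V$, the Basic Lemma and (3.3) give $\zeta\ge tc_t$ for small $t$. Apply (3.1), let $t\to0$, and then let $\varepsilon\to0$.

2. *Failure of* (I). Let $k\le3$ and let $0$ be isolated in $S$. Fix $\mu$ with support $S$, and put $m=\mu(\{0\})$ and $d=\min(k,2)$. Take a smooth $h$ equal to $q_1^d$ near zero, whose support misses $S\setminus\{0\}$.

For $c=1,4$, let $\mathcal A_c$ consist of the functions $-\theta h^2$, where $\theta$ is smooth, $1\le\theta\le4$, and $\theta=c$ near zero. Since $2d>k$, (5.2) applies to $h^2$ and $E=\{0\}$. Replacing $\theta$ by $\chi\theta+(1-\chi)c$, with $\chi$ from (5.2), shows that $\mathcal A_1$ and $\mathcal A_4$ have the same closure in $X$. The measure $\mu$ is a subgradient throughout this closure.

On $\mathcal A_4$ we have $c_t\le1/(4\theta)$, and $c_t=0$ outside $\operatorname{supp}h$. Choose a smooth $z\ge0$ equal to $1/(4\theta)$ on $\operatorname{supp}h$ and to zero on $S\setminus\{0\}$. Then (3.1) with $\zeta=tz$ gives $f''_-\le m/16$.

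On $\mathcal A_1$, for small $t$, we have $c_t=1/4$ at the points of the first axis where $q_1^d=t/2$. Let $\|h'-h\|\le\delta$ and take $\zeta$ from (3.2). Taylor's formula, averaged over the two points if $d=2$, gives $\zeta(0)\ge t/4-C\delta t$. So for one fixed small $\delta$, we have $\limsup_tD_{t,\delta}(h)\ge m/8$ throughout $\mathcal A_1$.

By (4.1) and Baire's theorem, $f''_-\le m/16<m/8\le f''_+$ at some point of the common closure.

3. *Failure of* (F). Let (F) fail at $0\in S'$. Let $d\in\{1,\dots,k\}$ be the least order of a nonzero derivative at $0$, among all functions in $X$ vanishing on $S$. We assume that $d=1$ or that $X$ is reflexive, which covers both assertions of (b). Choose $h$ attaining this order. After a change of sign if necessary, there are a unit vector $\tau$ and $c,r_0>0$ such that $h(r\tau)\ge cr^d$ for $0<r<r_0$.

Consider pairs $(\theta,\mu)$ in which $\theta\ge0$ is smooth, vanishes to infinite order at $0$ and is positive on $S\setminus\{0\}$, while $\mu$ is a probability measure on $S$ with $\int\theta^{-1}d\mu<1$. Let $\mathcal M$ be the closure of the set of these pairs in the $C^\infty$ and total variation topologies. It is nonempty and completely metrizable. To each pair we associate $\bar x=-\theta h^2$. We exhibit two dense subsets of $\mathcal M$ among the original pairs.

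The first consists of the pairs with $\theta>0$ on $Q\setminus\{0\}$ and $0\notin\operatorname{supp}\mu$. To obtain density, add to $\theta$ a small function that is positive off $0$ and vanishes there to infinite order. Then remove the mass of $\mu$ in a small ball around $0$ and renormalize. For such a pair $h\in K$. Take a smooth $\chi:Q\to[0,1]$ equal to one near $0$ and to zero on $\operatorname{supp}\mu$. By (3.3), for small $t$,
$$\varepsilon\chi+t(1-\chi)/(4\theta)\ge tc_t.$$
Hence $f''_-\le1/4$ by (3.1).

The second consists of the pairs with $\operatorname{supp}\mu=S$ and $\theta(r\tau)=0$ for some $r\in(0,r_0)$. To obtain density, first mix $\mu$ with a small multiple of a discrete measure whose atoms are dense in $S\setminus\{0\}$ and which integrates $\theta^{-1}$. Next, since $h$ is Lipschitz, a ball of radius $c'r^d$ around $r\tau$ misses $S$. Multiply $\theta$ by a rescaled cutoff that vanishes at $r\tau$ and equals one outside this ball. As $\theta$ vanishes to infinite order at $0$, the change tends to zero in $C^\infty$ when $r\to0$.

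We claim that $D_{t,\delta}(h)\to\infty$ for all pairs of the second kind, with one fixed small $\delta$. Otherwise, (3.2) gives functions $\zeta_m$ with
$$\zeta_m\ge0\text{ on }S,\qquad\zeta_m(r\tau)\ge cr^d,\qquad\int\zeta_m\,d\mu\to0.$$
Each differs by a constant from a function of norm at most $\delta$. The last relation controls that constant, so $\limsup\|\zeta_m\|\le C\delta$. A subsequence converges uniformly to some $\zeta$, with $\zeta=0$ on $S$ and $\zeta(r\tau)\ge cr^d$.

If $d=1$, the common Lipschitz bound gives $\zeta(r\tau)\le C\delta r$. If $X$ is reflexive, then $\zeta\in X$ and $\|\zeta\|\le C\delta$, and the minimality of $d$ gives $\zeta(r\tau)\le C\delta r^d$. The constant $C$ does not depend on the pair, so either conclusion is impossible for small $\delta$. This proves the claim.

The condition $\operatorname{supp}\mu=S$ also defines a dense $G_\delta$ subset of $\mathcal M$. By (4.1) and Baire's theorem, there is a pair with support $S$ for which $f''_-\le1/4$ and $f''_+=\infty$. ∎

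**Corollary 3.** *On any of the spaces of this section, $f$ is twice epi-differentiable at every point with respect to every subgradient if and only if $n=1$ and $k\ge4$. If $n\ge2$, there are $\bar x,h\in C^\infty(Q)$ and a subgradient for which $f''_-<f''_+=\infty$.*

*Proof.* For $n=1$, condition (F) always holds by Rolle's theorem, while (I) holds for all $S$ exactly when $k\ge4$. For $n\ge2$, apply step 3 above with $S=\{q_1=0\}$ and $h=\sin2\pi q_1$. ∎

In particular, the finiteness of $e$ cannot be omitted from Theorem 1(a) when $n\ge2$.

## 6. AN APPLICATION: FINITELY MANY DEGENERATE MAXIMIZERS

The surjectivity in Corollary 2 excludes finite dimensional $Z$. When $Q_0$ is finite, one suitable direction can take its place. We keep the notation (2.4), now with $F:Z\to C(Q)$. As in [6], $\Omega(z^*)$ denotes the set of probability measures $\mu$ on $Q_0$ with $A^*\mu=z^*$.

**THEOREM 4.** *Suppose that $\bar x\in C^4(Q)$, that $A$ maps $Z$ continuously into $C^2(Q)$, and that $Q_0$ is finite. Assume further that*

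(i) *some measure in $\Omega(z^*)$ has support $Q_0$;*

(ii) *for some $y_0\in Z$, the function $Ay_0$ has a nondegenerate local maximum with value zero at every point of $Q_0$.*

*Then $\Phi$ is twice epi-differentiable at $\bar z$ with respect to $z^*$. If $h=Av-\langle z^*,v\rangle$ vanishes on $Q_0$, then*
$$\Phi''(\bar z,z^*;v)=\max_{\mu\in\Omega(z^*)}\int[\sigma_2(\cdot,h)+w(v)]\,d\mu .$$
*For all other $v$ the derivative is $+\infty$.*

*Proof.* If $h$ does not vanish on $Q_0$, then by (i) it is positive somewhere on $Q_0$, and the derivative is infinite. So let $h=0$ on $Q_0$.

For each $\mu\in\Omega(z^*)$, the averaging argument (3.8) applies to the quotient of $\Phi$, with an additional term tending to $\int w(v)\,d\mu$. This proves the lower bound. By (i), we may now assume that $\sigma_2$ is finite on $Q_0$.

Fix $y\in Z$ and $\varepsilon>0$. Since $\langle z^*,y_0\rangle=0$, the quotient of $\Phi$ at $v+\varepsilon y_0+ty$ equals
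$$\max_Q\big[c_t+\varepsilon t^{-1}Ay_0+Ay+w(v+\varepsilon y_0)\big]-\langle z^*,y\rangle+o(1).$$
Outside any neighborhood of $Q_0$, the bracket tends uniformly to $-\infty$. Near $a\in Q_0$, its first two terms sum to at most $\sigma_2(a,h)+o(1)$, by (ii) and the Basic Lemma. Letting $t\to0$ and then $\varepsilon\to0$, we obtain
$$\Phi''_+(\bar z,z^*;v)\le\max_{Q_0}\big[\sigma_2(\cdot,h)+w(v)+Ay\big]-\langle z^*,y\rangle .$$
By the minimax theorem, used as in the proof of [6, Theorem 5], the infimum of the right side over $y$ is the asserted maximum. ∎

The example of Section 2 satisfies these assumptions with $y_0=(-1,0)$.
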